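# A Sharp Lower Bound for Detecting Asymmetric Dependence in the Skew-Hüsler–Reiss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before an asymmetric model for multivariate extremes is preferred to a symmetric one, the data should be able to tell the two apart. Krupskii and Béranger (2025) derive a skew-Hüsler–Reiss distribution from a truncated factor model and compare it with the Hüsler–Reiss model by a likelihood ratio test. We determine how well this comparison can be made from $n$ independent multivariate Pareto observations, with known margins and fixed dimension $d\ge2$. Under any non-degenerate Hüsler–Reiss law, the unrestricted likelihood ratio statistic grows like $(d-1)\log\log n$. Its nominal $\chi^2_d$ $p$-value, multiplied by $\frac12(\frac12\log n)^{(d-1)/2}$, converges to a unit exponential variable. We then construct skew-Hüsler–Reiss laws showing that no other test avoids this cost. Among alternatives approaching a Hüsler–Reiss law, the detection boundary lies at Kullback–Leibler divergence $(d-1)\log\log n/(2n)$, and the recalibrated likelihood ratio test attains it. The same results hold for testing normality within the extended skew-normal family.

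## 1 Introduction

Estimates of joint extreme risks depend on the model chosen for the extremal dependence. The model of Hüsler and Reiss (1989) is a common choice, but its bivariate margins are permutation symmetric. Skewed versions were proposed by Padoan (2011), Béranger et al. (2019) and Zhong et al. (2024). Krupskii and Béranger (2025) obtain one from the factor model of Krupskii et al. (2018) by letting the factor act only when a latent Gaussian variable exceeds a level $c_0$. This adds $d$ parameters. In an analysis of bank returns, they support the larger model by information criteria and a likelihood ratio test.

This testing problem is irregular. Skew-normal families have singular information at symmetry (Azzalini, 1985; Hallin and Ley, 2014), and here the level $c_0$ is also unbounded and unidentified under the null hypothesis. For the ordinary skew-normal family, whose truncation level is fixed, Amengual et al. (2022) relate the likelihood ratio to the largest skewness of a linear projection. Kiriliouk (2017) studies tail dependence parameters on the boundary of their range, and Ekvall et al. (2026) combine boundaries, singular information and unidentified parameters. The limits in these works are tight, so they do not cover a diverging statistic.

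The closest results concern normal mixtures. Hartigan (1985) found that the likelihood ratio for a second component with unbounded mean diverges. Bickel and Chernoff (1993) and Liu and Shao (2004) obtained its Gumbel limit, and its power was studied by Hall and Stewart (2005), Azaïs et al. (2006) and Shi and Drton (2024). We follow their strategy of reducing the statistic to the maximum of a Gaussian process. The present model, however, has no free mixing weight, since one parameter controls both the size and the position of the perturbation. It also comes arbitrarily close to hard truncation, where a Gaussian approximation fails. We know of no earlier null limit or detection boundary for it, or for the unrestricted extended skew-normal family.

In this paper we derive the null limit, including its constant. We also prove a lower bound on the error of every test. For alternatives approaching the null, the likelihood ratio test attains this bound when the level tends to zero and the required power exceeds one half.

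Section 2 describes the model and the testing problem, and Section 3 states the results. Section 4 returns to the bank data and Section 5 concludes. The main proofs are in the Appendix.

## 2 Background

### 2.1 The skew-Hüsler–Reiss distribution

Fix $d\ge2$ and put $m=d-1$. Let $(Z_1,\dots,Z_d,Z_0^*)$ be Gaussian with standard margins and a non-singular correlation matrix, and let $V_0$ be an independent unit exponential variable. For $\alpha_i>0$, consider
$$X_i=Z_i+\alpha_i^{-1}V_0\,\mathbf 1(Z_0^*>c_0),\qquad i=1,\dots,d.$$
Let $\Sigma$ be the covariance matrix of $(\alpha_iZ_i-\alpha_dZ_d)_{i\le m}$, and put $\tau_j=\alpha_j\mathrm{Cor}(Z_j,Z_0^*)-c_0$ and $\delta=(\tau_i-\tau_d)_{i\le m}$. The parameter space is
$$\{(\Sigma,\tau):\ \Sigma\text{ positive definite},\ \tau\in\mathbb R^d,\ \delta^\top\Sigma^{-1}\delta<1\}.$$
All of it is reached with equal $\alpha_i$. To see this, start from Gaussian differences and a variable $Z_0^*$ with the required covariances. Add a common Gaussian variable that equalises the $d$ variances, and then choose $c_0$.

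The limiting multivariate Pareto density is given after Proposition 4 of Krupskii and Béranger (2025). Under it, the largest component is unit Pareto and independent of the log-ratios $s_i=\log(x_i/x_d)$, $i\le m$. The log-ratios are therefore sufficient. Their density is
$$f(s)=\vartheta^{-1}\max(1,e^{s_1},\dots,e^{s_m})\,g(s),\qquad 
g(s)=\frac{\phi_m(s-\mu;\Sigma)}{\Phi(\tau_d)}\,\Phi\left\{\frac{\tau_d+\delta^\top\Sigma^{-1}(s-\mu)}{(1-\delta^\top\Sigma^{-1}\delta)^{1/2}}\right\},$$
where $\mu_i=-\Sigma_{ii}/2-\log\{\Phi(\tau_i)/\Phi(\tau_d)\}$ and $\vartheta\in[1,d]$ is the extremal coefficient. Equivalently, $g$ is any extended skew-normal density, that is, a normalised product of a normal density and $\Phi$ of an affine function, such that
$$\int e^{s_i}g(s)\,ds=1,\qquad i\le m.\tag{1}$$

We write $\mathcal F$ for this family of densities $f$. The Hüsler–Reiss densities $f_\Sigma$ are those with $\delta=0$. The restriction $\tau=0$ gives the same subfamily.

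### 2.2 Testing for asymmetry

For independent observations $S_1,\dots,S_n$ from $f\in\mathcal F$, define
$$\Lambda_n=2\sup_{f\in\mathcal F}\sum_{k=1}^n\log f(S_k)-2\sup_\Sigma\sum_{k=1}^n\log f_\Sigma(S_k).$$
Counting parameters suggests the $p$-value $p_n=\bar F_d(\Lambda_n)$, where $\bar F_d$ is the $\chi^2_d$ survival function. We measure departure from the Hüsler–Reiss model by
$$K(f)=\inf_\Sigma\int f\log(f/f_\Sigma).$$
Throughout, $f_0=f_{\Sigma_0}$ for a fixed positive definite $\Sigma_0$, and $f_n\to f_0$ means convergence in total variation.

## 3 Limits to the detection of asymmetry

### 3.1 Limiting distribution of the likelihood ratio

**Proposition 1.** *Under $f_0$,*
$$N_n\,p_n\xrightarrow{d}\mathrm{Exp}(1),\qquad N_n=\frac12\left(\frac{\log n}{2}\right)^{(d-1)/2}.$$
*Equivalently, $\Pr(\Lambda_n\le b_n+x)\to\exp(-e^{-x/2})$ for all $x\in\mathbb R$, where*
$$b_n=(d-1)\log\log n+(d-2)\log\left(\frac{d-1}2\log\log n\right)-(d+1)\log2-2\log\Gamma(d/2).$$
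*If the parameter space is restricted by a fixed upper bound on $\min_j\tau_j$, the statistic is instead $O_P(1)$.*

**Proof:** See Appendix A.4. □

**Corollary 1.** *Under $f_0$, with probability tending to one, the $\chi^2_d$ test of any fixed level rejects the Hüsler–Reiss model and the AIC prefers the skew model. The BIC prefers the Hüsler–Reiss model with probability tending to one.*

**Proof:** The first two procedures compare $\Lambda_n$ with a constant, and the third compares it with $d\log n$. □

**Remark 1:** The constant $N_n$ has a geometric meaning. A truncation that is rarely active removes a little mass, and the resulting change in $\sqrt f$ is close to a Gaussian bump. At the edge of detectability these bumps form, in their correlation metric, an $m$-dimensional hemisphere of radius $(\frac12\log n)^{1/2}$. Its area is $N_n$ times that of the unit sphere.

### 3.2 A lower bound for all tests

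Restricting the parameters removes the divergence. The next result shows that no modification of the test removes the corresponding loss of power, even when $\Sigma_0$ is known. For $\beta\in\mathbb R$, consider sequences in $\mathcal F$ satisfying
$$f_n\to f_0,\qquad \{2nK(f_n)\}^{1/2}\ge\{(d-1)\log\log n\}^{1/2}+\beta\quad\text{for all large }n.\tag{2}$$

**Proposition 2.** *Let $\beta\in\mathbb R$ and $\alpha\in[0,1)$. For any tests $\varphi_n$ with $\limsup E_{f_0}\varphi_n\le\alpha$, there is a sequence satisfying (2) such that*
$$\liminf_{n\to\infty}E_{f_n}(1-\varphi_n)\ge(1-\alpha)\,\Phi(-\beta).$$

**Proof:** See Appendix A.5. □

For $\alpha=0$ and $\beta>0$ this bound is exact.

**Proposition 3.** *Let $\varphi_n^*$ reject when $\Lambda_n>(d-1)\log\log n+d\log\log\log n$. Then $E_{f_0}\varphi_n^*\to0$. For every $\beta>0$ and every sequence satisfying (2),*
$$\limsup_{n\to\infty}E_{f_n}(1-\varphi_n^*)\le\Phi(-\beta).$$

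**Proof:** See Appendix A.6. □

**Corollary 2.** *Consider sequences $f_n\to f_0$ in $\mathcal F$ with $2nK(f_n)\ge\gamma\log\log n$ for large $n$.*

*i) If $\gamma<d-1$, every test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$ against one such sequence.*

*ii) If $\gamma>d-1$, the power of $\varphi_n^*$ tends to one against all of them.*

**Proof:** Let $\beta\to-\infty$ in Proposition 2, using a diagonal sequence, and let $\beta\to\infty$ in Proposition 3. □

**Corollary 3.** *Propositions 1–3 hold, with $d=m+1$, for testing the $m$-variate normal family within the extended skew-normal family, with unknown location and covariance.*

**Proof:** Put $w\equiv1$ in the Appendix and omit (1). The Gaussian factor of each alternative then belongs to the null family, so no adjustment of $\mu$ is needed in Step 5 of Appendix A.4. The other arguments apply with $(\mu,\Sigma)$ as the null parameter. □

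## 4 Illustration: UK bank returns

The bank data of Krupskii and Béranger (2025) have $d=4$ and $n=149$ exceedances. Their AIC values, 1825 and 1722, imply $\Lambda_n\approx111$ and $p_n<10^{-22}$. Since $N_n\approx2$, the corrected $p$-value $1-\exp(-N_np_n)$ does not change their conclusion. The correction increases quickly with the dimension: $N_n\approx130$ for $d=10$ and $n=1000$. These figures are only indicative, because Proposition 1 is asymptotic and assumes exact Pareto observations with known margins.

## 5 Conclusion

In fixed dimension, the free truncation level of the skew-Hüsler–Reiss model makes the likelihood ratio diverge at rate $(d-1)\log\log n$. Near a Hüsler–Reiss law, the same quantity determines the smallest departure that can be detected uniformly. We have not treated estimated margins, censored likelihoods, block maxima or the accuracy of the limit in small samples.

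## A Appendix

### A.1 Notation and tools

Put $L=\log n$, $L_2=\log L$ and $r=(2L)^{1/2}$. Positive constants $c,C$ may change from line to line. In Lemmas 1 and 2 they are locally uniform in $\Sigma_0$.

Transform the observations affinely into $Y_1,\dots,Y_n$ so that $f_0=w\phi_m$, with $\phi_m$ the standard normal density. Then $w\ge1/d$, and $\log w$ is a maximum of $d$ affine functions, hence Lipschitz. Each $f\in\mathcal F$ equals $wg/\int wg$, where $g$ is a log-concave density and $\int wg\in[1/d,d]$. Moreover,
$$h:=\log(f/f_0)=Q+\log(1-q),\qquad q(y)=\Phi(a^\top y-t),$$
where $Q$ is a polynomial of degree at most two. We call $q$ the *gate* and write $|Q|$ for the norm of the coefficients of $Q$. For a function $k$, let
$$Pk=\int kf_0,\qquad \|k\|^2=Pk^2,\qquad \nu_n(k)=\sum_{i=1}^n\{k(Y_i)-Pk\}.$$
Let $\mathcal L_n(f)=\sum_ih(Y_i)$, and let $H=\|e^{h/2}-1\|$ be the Hellinger distance. Fix $C_0$ so large that the ball $B=\{|y|\le r+C_0\}$ satisfies $nP(B^c)\le e^{-r}$ for large $n$. Under $f_0$ we may assume that all observations lie in $B$.

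We use the following known results.

**(T1)** Consider a family of functions given by a fixed formula in finitely many real parameters, using arithmetic, inequalities, $\exp$, $\log$ and $\Phi$. It is definable in an o-minimal structure (Wilkie, 1999), hence VC-subgraph (Laskowski, 1992). All classes below are subsets of such families, so their VC indices are bounded in $n$. For such a class with envelope $F$, put $Z=\sup_k|\nu_n(k)|$. The class has $\epsilon\|F\|$-nets of size at most $C\epsilon^{-C}$ for $\epsilon<1$, and $EZ\le C\sqrt n\|F\|$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If also $F\le b$ and $\sup_k\|k\|\le\varsigma$, then with $l=\log(e+\|F\|/\varsigma)$,
$$EZ\le C(\varsigma\sqrt{nl}+bl),\tag{3}$$
$$\Pr(Z>EZ+x)\le\exp\left\{-\frac x{4b}\log\left(1+\frac{2bx}{n\varsigma^2+4bEZ}\right)\right\}.\tag{4}$$
See Chernozhukov et al. (2014, Corollary 5.1) and Bousquet (2002).

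**(T2)** If log-concave densities $g_n$ converge weakly to $\phi_m$, then $\sup_ye^{C|y|}|g_n(y)-\phi_m(y)|\to0$ for every $C$ (Cule and Samworth, 2010, Proposition 2). Thus, as $H\to0$, we have $h\to0$ locally uniformly, and all moments of $f$ converge to those of $f_0$.

**(T3)** Let $U_i$ be independent centred vectors in $\mathbb R^N$, and put $\zeta=N\epsilon^{-3}\sum_iE|U_i|^3$. Their sum can be coupled with a Gaussian vector of the same covariance so that the distance exceeds $3\epsilon$ with probability at most $C\zeta(1+|\log\zeta|)$. This is Yurinskii's coupling (Pollard, 2002, Chapter 10).

**(T4)** Let $\xi$ be a centred stationary Gaussian field on $\mathbb R^m$ with covariance $e^{-|x|^2/2}$, and let $D$ be a fixed finite union of unit cubes. As $u\to\infty$,
$$\Pr(\sup\nolimits_D\xi>u)\sim\mathrm{vol}(D)\,\psi(u),\qquad\psi(u)=(2\pi)^{-d/2}u^{d-2}e^{-u^2/2}$$
(Piterbarg, 1996, Theorem 7.1). We also use the Dudley and Borell–TIS inequalities (Adler and Taylor, 2007).

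### A.2 Geometry of the gates

For $t>0$, define
$$\omega=(\omega',\omega_d)=\frac{(\sqrt2\,a,\,1)}{(1+2|a|^2)^{1/2}},\qquad\varrho=\sqrt2\,t\,\omega_d,\qquad y_*=\varrho\,\omega',\qquad\sigma=\omega_d+1/\varrho.$$
The *direction* $\omega$ ranges over the open upper half of the unit sphere $\mathbb S^m$. A *cell* is a set of directions of diameter at most $1/r$. Let $\pi_q=q^2f_0/\|q\|^2$, $x=y-y_*$ and $v=\omega'^\top x$.

**Lemma 1.** *For $\varrho\ge1$,*
$$\pi_q(y)\le C\sigma^{-1}\exp\{-|x|^2/4-|v|/(4\sigma)\},\tag{5}$$
$$P(qe^{|y|^2/20})+\|q\mathbf 1_{|y|\le1}\|\le Ce^{-|y_*|^2/32}\|q\|.\tag{6}$$
*Let $n$ be large and $1\le M\le2L^4$. In each direction there is a unique gate with $n\|q\|^2=M$, and it satisfies*
$$\varrho=r+r^{-1}\log w(r\omega')+O(L_2/r).\tag{7}$$
*The gates with direction in a given cell and $n\|q\|^2\le M$ have an envelope $G\le1$ with $n\|G\|^2\le CML_2$.*

**Proof:** Put $z=t-a^\top y$ and $z_*=\varrho\omega_d/\sqrt2$. Then $z=z_*-v/(\sqrt2\omega_d)$, and expanding the squares gives
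$$z_+^2+\frac{|y|^2}2=\frac{\varrho^2}2+\frac{|x|^2}2+U(v),\qquad
U(v)=\begin{cases}v^2/(2\omega_d^2),&v\le\varrho\omega_d^2,\\ \varrho v-\varrho^2\omega_d^2/2,&v>\varrho\omega_d^2.\end{cases}\tag{8}$$
On both branches, $U(v)\ge|v|/(2\sigma)-1/2$ and $z_*\le z_++U(v)^{1/2}$. Also $q\asymp e^{-z_+^2/2}/(1+z_+)$. Writing $I=e^{-\varrho^2/2}w(y_*)(1+z_*)^{-2}$, we obtain
$$q^2f_0\le CI\exp\{-|x|^2/4-|v|/(4\sigma)\}.$$
Since either $|\omega'|\ge1/2$ or $\sigma\ge1/2$, for each $c>0$ we have
$$\int e^{-c|x|^2-c|v|/\sigma}\,dx\le C\sigma.\tag{9}$$
The set $\{|x|\le1,\ 0\le v\le\sigma\}$ has volume at least $c\sigma$. On it $z_+\le z_*$ and $U(v)\le\min\{v^2/(2\omega_d^2),\varrho v\}\le2$, so $q^2f_0\ge cI$. Hence $\|q\|^2\asymp I\sigma$, and (5) follows.

To obtain (6), write $qf_0=\|q\|(\pi_qf_0)^{1/2}$ and combine (5) and (9) with $f_0^{1/2}e^{|y|^2/20}\le Ce^{-|y|^2/8}$ and $|x|^2+|y|^2\ge|y_*|^2/2$.

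For fixed $\omega$, the gate decreases strictly and continuously to zero as $\varrho$ increases. We have shown that
$$\log\|q\|^2=-\varrho^2/2+\log w(\varrho\omega')+O\{\log(1+\varrho)\}.$$
Thus $n\|q\|^2=M$ has a unique solution, with $\varrho=r+O(1)$. Substituting this back gives (7).

By monotonicity, the envelope need only dominate gates with $n\|q\|^2=M$. By (7), those in one cell fall into $O(L_2)$ groups, within each of which $\varrho$ varies by at most $1/r$. Mark a reference gate of a group by a tilde. Within the group, $|y_*-\tilde y_*|\le C$ and $\sigma\asymp\tilde\sigma$. Moreover,
$$\omega'^\top(\tilde\omega'-\omega')=-|\tilde\omega-\omega|^2/2-\omega_d(\tilde\omega_d-\omega_d)=O(\sigma/r).$$
It follows that $\omega'^\top(\tilde y_*-y_*)=O(\sigma)$ and $|v-\tilde v|\le C\sigma(1+|\tilde x|)$. By (5), every $\pi_q$ in the group is bounded by $C\tilde\sigma^{-1}\exp(-|\tilde x|^2/8-c|\tilde v|/\tilde\sigma)$. This function has bounded integral by (9). Summing over the groups proves the last assertion. □

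### A.3 Localisation

Fix a large constant $R$. Call a member of $\mathcal F$ *remote* if $t>0$ and $|y_*|>R$, and *central* otherwise. Hüsler–Reiss densities have $a=0$ and are central.

**Lemma 2.** *If $R$ is large enough and $H$ is small enough in terms of $R$, then:*

*i) a remote member satisfies $|Q|+\|q\|\le CH$;*

*ii) a central member satisfies $|h(y)|\le CHe^{C|y|}$ for $|y|\le H^{-1/4}$, with $C$ depending on $R$.*

**Proof:** By (T2), on any fixed ball we have $|h|\le1$ for small $H$. Hence $\int h^2\,dy\le CH^2$ over that ball.

i) Since $t/|a|\ge|y_*|>1$, we have $q\le1/2$ on the unit ball. Equivalence of norms on quadratic polynomials and (6) give $|Q|\le CH+Ce^{-R^2/32}\|q\|$, with $C$ independent of $R$. In particular $|Q|$ is small, so
$$\|q\|/2\le\|1-\sqrt{1-q}\|\le H+\|e^{Q/2}-1\|\le H+C|Q|.$$
For large $R$ these two inequalities prove i).

ii) The case $a=0$ is immediate, so let $e=a/|a|$. The function $\kappa=(\log\Phi)'''$ is positive (Sampford, 1953). The expansions of the Mills ratio therefore give
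$$\kappa(z)\asymp(1+|z|)^{-3}\quad(z\le1),\qquad\kappa(z)\asymp(1+z^2)\phi(z)\quad(z\ge-1).$$
The third derivative of $h$ in direction $e$ is $-|a|^3\kappa(t-a^\top y)$. Taking third differences with step $1/12$ and using the $L^2$ bound on $h$, we find that every ball of radius $1/2$ inside $\{|y|\le2R+1\}$ contains a point at which
$$|a|^3\kappa(t-a^\top y)\le CH.\tag{10}$$

Suppose $t\le0$. The ball centred at $e/2$ gives $|a|\le CH^{1/3}(1+|t|+|a|)$. For small $H$ and $|y|\le H^{-1/4}$, it follows that $|a^\top y|\le(1+|t|)/2$. Hence $\kappa(t-a^\top y)\asymp\kappa(t)$ there.

Suppose $t>0$, so that $|y_*|=2|a|t/(1+2|a|^2)\le R$. If $|a|\ge1$, then $t\le3R|a|/2$. The left side of (10) is then bounded below on the ball centred at $(2R+1/2)e$, which is impossible for small $H$. Thus $|a|<1$ and $|a|t\le3R/2$. This gives $\kappa(t-a^\top y)\ge c\kappa(t)$ on the unit ball, and $\kappa(t-a^\top y)\le C\kappa(t)e^{C|y|}$ everywhere. For the last bound when $a^\top y>t$, use $t^2\le t|a||y|\le C|y|$.

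In both cases, (10) on the ball centred at zero yields $|a|^3\kappa(t)\le CH$. So $h$ differs from its quadratic Taylor polynomial at zero by at most $CHe^{C|y|}$ in the stated range. That polynomial has norm $O(H)$ in $L^2$ of the unit ball, and hence coefficients $O(H)$. □

The next lemma uses standard arguments from log-concave estimation (Cule and Samworth, 2010) and from the theory of likelihood rates (van de Geer, 2000).

**Lemma 3.** *Under $f_0$, with probability tending to one, every $f\in\mathcal F$ with $\mathcal L_n(f)\ge0$ belongs to $\mathcal F_n=\{f\in\mathcal F:nH^2\le L^3\}$.*

**Proof:** With probability tending to one, all such $f$ satisfy $n^{-1}\sum_i\log g(Y_i)\ge-C$. Suppose $\max g=e^D$ with $D\ge1$. Shrinking the convex set $\{g\ge e^{-2D}\}$ towards the mode by the factor $3D$ maps it into $\{g\ge e^{D-1}\}$. Its volume is therefore at most $(3D)^me^{1-D}$. The density $f_0$ is bounded, and the law of large numbers holds uniformly over convex sets (Ranga Rao, 1962). For large $D$ the set thus contains at most half the sample, giving $n^{-1}\sum_i\log g(Y_i)\le-D/2$. We may therefore assume $\max g\le C$, so that $h\le CL$ on $B$.

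Put $k=\mathbf 1_B\log\{(1+e^h)/2\}$. Then $k\ge h/2$ on $B$ and $|k|\le CL$. The Hellinger distance from $(f+f_0)/2$ to $f_0$ is comparable to $H$, so $\|k\|\le CH$ and $nPk\le1-cnH^2$. On the shell $M<nH^2\le2M$, the inequality $\mathcal L_n(f)\ge0$ forces $\nu_n(k)\ge cM-1$. By (3) and Markov's inequality, this has probability at most $C\{(L/M)^{1/2}+L^2/M\}$. The sum over $M=2^iL^3$, $i\ge0$, tends to zero. □

### A.4 Proof of Proposition 1

By Lemma 3, it suffices to maximise over $\mathcal F_n$. The remainders below are uniform over the stated classes.

**Step 1: central members.** Put $k=(e^{h/2}-1)\mathbf 1_B$. Then $h\le2k$ on $B$ and $Pk\le-H^2/2+P(B^c)$. By Lemma 2, the functions $k/H$ have the square-integrable envelope $Ce^{C|y|}$. Hence (T1) gives
$$\mathcal L_n(f)\le O_P(1)\sqrt n\,H-nH^2+o(1)\le O_P(1).$$
In particular, $\mathcal L_n^0:=\sup_\Sigma\mathcal L_n(f_\Sigma)=O_P(1)$.

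**Step 2: separating the gate.** By Lemma 2, remote members of $\mathcal F_n$ satisfy $n(|Q|^2+\|q\|^2)\le L^4$. Define
$$\tilde Q=Q-\log Pe^Q,\qquad\Delta=P(qe^{|y|^2/20}),\qquad J_n(q)=\sum_i\log\{1-q(Y_i)\}+nPq.$$
Since $f$ is a density, $\log Pe^Q=-\log\{1-P(e^{\tilde Q}q)\}=Pq+O(|\tilde Q|\Delta+\Delta^2)$. Thus, whenever $|\tilde Q|$ and $\Delta$ are small,
$$\mathcal L_n(f)=\sum_i\tilde Q(Y_i)+J_n(q)+O(n|\tilde Q|\Delta+n\Delta^2).\tag{11}$$
We have $P\tilde Q=-P(e^{\tilde Q}-1-\tilde Q)\le-c|\tilde Q|^2$ and $|\nu_n(\tilde Q)|\le O_P(1)\sqrt n|\tilde Q|$. By (6), for any $\varepsilon>0$ we can therefore choose $R$ so that remote members satisfy
$$\mathcal L_n(f)\le O_P(1)+J_n(q)+\varepsilon n\|q\|^2.\tag{12}$$

In the original coordinates, $\tilde Q$ is a smooth function of the parameters $(\mu,\Sigma)$ of the Gaussian factor. Locally, $|\tilde Q|$ is comparable to their distance from the null values. Writing $E_{\mu,\Sigma}$ for a normal expectation and $\Sigma_i$ for the $i$th column of $\Sigma$, condition (1) reads
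$$\mu_i+\frac{\Sigma_{ii}}2=\log\frac{1-E_{\mu,\Sigma}\,q}{1-E_{\mu+\Sigma_i,\Sigma}\,q},\qquad i\le m.\tag{13}$$
Near the null values both expectations are $O(\Delta)$. They equal $\Phi(-\tau_d)$ and $\Phi(-\tau_i)$, so $\min_j\tau_j\to\infty$ uniformly over remote members of $\mathcal F_n$. With Step 1, this proves the last assertion of the proposition.

**Step 3: regular directions.** Put $\eta=1/100$ and $T=L^{1/10}$, and tile $\mathbb R^m$ by cubes of side $T$. Keep those on which $\log w$ is affine and whose points $p$ all satisfy
$$L^{1/4}\le|p|\le r(1-L^{-2\eta})^{1/2}.$$
The *core* of a kept cube consists of its points at distance at least $\sqrt T$ from its boundary. A direction is *regular* if $p=r\omega'$ lies in a core.

Suppose that $\omega$ is within $1/r$ of a non-regular direction and $\omega_d>3L^{-\eta}$. Then $p$ is within $C\sqrt T$ of a face of a cube, within $CT$ of one of finitely many fixed hyperplanes, or within $CL^{1/4}$ of zero. These points occupy volume $O(r^mL^{-1/20})$ in the ball of radius $r$. The area element of the sphere is $r^{-m}\omega_d^{-1}dp$. Adding the band $|\omega_d|\le3L^{-\eta}$, we see that the $1/r$-neighbourhood of the non-regular directions has area $O(L^{-\eta})$. These directions are therefore covered by $O(L^{m/2-\eta})$ cells.

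**Step 4: non-regular directions are negligible.** Choose $\lambda\in(0,1)$ with $\lambda(m-\eta)/2>m/2-\eta$, and take $\varepsilon=(1-\lambda)/12$. Put $j(x)=\log\max(1-x,c_1)$, where $c_1^\lambda=(1-\lambda)(1-\lambda/2)$. On $[0,1]$, the function $j$ is Lipschitz, $|j'(x)+1|\le Cx$ almost everywhere, and
$$e^{\lambda j(x)}\le1-\lambda x-\lambda(1-\lambda)x^2/2.$$
Hence $J_n'(q):=\sum_ij\{q(Y_i)\}+nPq$ satisfies
$$J_n'(q)\ge J_n(q),\qquad Ee^{\lambda J_n'(q)}\le e^{-6\lambda\varepsilon n\|q\|^2}.$$

Divide the gates of each cell into shells $M/2<n\|q\|^2\le M$, with dyadic $1\le M\le2L^4$ and no lower limit when $M=1$. By Lemma 1 and (T1), each shell contains an $(nM)^{-1/2}$-net of size at most $C(ML_2)^C$. At each net point,
$$\Pr\{J_n'(q)>(m-\eta)L_2/2-2\varepsilon M\}\le CL^{-\lambda(m-\eta)/2}e^{-\lambda\varepsilon M}.$$
The sum over net points, shells and the cells of Step 3 tends to zero.

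For two gates in one shell at distance at most $(nM)^{-1/2}$, the bound on $j'+1$ gives
$$J_n'(q)-J_n'(q')=\nu_n\{j(q)-j(q')\}+O(1).$$
By (3), the supremum of the empirical term has mean $O\{\log(ML_2)\}$. This is $o(M+L_2)$ uniformly in $M$. By (4), the probability that some such difference exceeds $\varepsilon M+\eta L_2/4$ is smaller than every power of $1/L$, so a union bound applies again. With (12), all remote members of $\mathcal F_n$ with non-regular direction satisfy
$$\mathcal L_n(f)\le(m/2-\eta/4)L_2+O_P(1).\tag{14}$$

**Step 5: removing $\Sigma$.** Let $\mathcal R_n$ be the set of gates with regular direction and $n\|q\|^2\le L^4$. For these, $\varrho\ge r-C$ and $|y_*|\ge L^{1/4}/2$, so (6) gives
$$\sqrt n\,\Delta\le e^{-c\sqrt L}.\tag{15}$$
Within distance $O(L^2/\sqrt n)$ of the null values, the gradient of $\sum_i\tilde Q(Y_i)$ in $(\mu,\Sigma)$ is $O_P(\sqrt nL^2)$. In this range, (11), (13) and (15) yield
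$$\mathcal L_n(f)=\mathcal L_n(f_\Sigma)+J_n(q)+o_P(1).\tag{16}$$
Conversely, for any such $\Sigma$ and any $q\in\mathcal R_n$, Brouwer's theorem gives a solution $\mu$ of (13) within $O(\Delta)$ of $-\mathrm{diag}(\Sigma)/2$. Every such pair $(\Sigma,q)$ therefore occurs in $\mathcal F$. So the two terms in (16) can be maximised separately, and regular directions contribute $\mathcal L_n^0+\sup_{\mathcal R_n}J_n+o_P(1)$.

**Step 6: Gaussian approximation.** For $q\in\mathcal R_n$ and $y\in B$,
$$t-a^\top y=\frac{\varrho-\omega'^\top y}{\sqrt2\,\omega_d}\ge\frac{r\omega_d^2/2-C}{\sqrt2}\ge cL^{0.48}.$$
Thus $\bar q=q\mathbf 1_B\le e^{-\sqrt L}$, while $nP(q-\bar q)\le e^{-r}$. By Lemma 1, $\mathcal R_n$ has an envelope of norm at most $L^C/\sqrt n$. Expand the logarithm in $J_n$ and apply (3) to $\bar q^2$. This gives
$$J_n(q)=\theta\,\xi_n(q)-\theta^2/2+o_P(1),\qquad\theta=\sqrt n\|q\|,\quad\xi_n(q)=-\nu_n(\bar q)/\theta.\tag{17}$$
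By (3), gates with $\theta\le1$ contribute only $O_P(\sqrt{L_2})$. We now assume $1\le\theta\le L^2$.

Let $p=r\omega'$, let $b$ be the gradient of $\log w$ on its cube, and put $A=I_m+\omega'\omega'^\top/\omega_d^2$. The eigenvalues of $A$ lie in $[1,L^{2\eta}]$, and $\det A=\omega_d^{-2}$. Over one cube, $A$ varies by $O(L^{4\eta}T/r)=O(L^{-0.36})$. By (7), $y_*-p$ is bounded and varies by $O(T/r)$.

For $|x|\le L_2$, the point $y=y_*+x$ lies in the cube and $z/z_*=1+O(L^{-2/5})$. There, (8) and the Mills ratio give
$$\pi_q(y)\propto\{1+O(L^{-2/5})\}\exp(b^\top x-x^\top Ax/2).$$
By (5), the remaining mass is $O(e^{-cL_2^2})$. So $\pi_q$ is within Hellinger distance $O(L^{-2/5})$ of $N(y_*+A^{-1}b,A^{-1})$. Freezing the slowly varying quantities, we obtain for each cube a matrix $A_0$ and a bounded vector $s_0$ such that
$$\|\sqrt{\pi_q}-e_p\|_{L^2(dy)}=O(L^{-1/3}),\qquad e_p(y)=\phi_m(y-p-s_0;A_0^{-1})^{1/2}.\tag{18}$$
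Within a cube, $\int e_pe_{p'}\,dy=\exp\{-(p-p')^\top A_0(p-p')/8\}$.

Consider the points of $L^{-1}\mathbb Z^m$ in the cores. There are at most $L^C$ of them. For each such point $p$, let $q_p$ be the gate with $r\omega'=p$ and $\theta=1$. By (18) and (3), replacing $\xi_n(q)$ by $\xi_n(q_p)$ at the nearest grid point causes a uniform error $O_P(L^{-1/4})$.

The summands of the vector $\{\xi_n(q_p)\}_p$ have total third moment at most $L^Ce^{-\sqrt L}$. By (T3), on an enlarged probability space this vector is within $O_P(1/L)$ of $[W\{\sqrt{nf_0}\,(\bar q_p-P\bar q_p)\}]_p$, where $W$ is white noise. By (15) and (18), each argument of $W$ is within $O(L^{-1/3})$ of $e_p$ in $L^2(dy)$. The norm of $e_p$ outside its cube is $O(e^{-cT})$.

Extend the restrictions of $W$ to the different cubes into independent white noises on $\mathbb R^m$. Let $\xi(p)$ be the integral of $e_p$ against the noise of its cube. The Gaussian maximal inequality gives
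$$\max_p|\xi_n(q_p)-\xi(p)|=O_P(L^{-1/4}).\tag{19}$$
Let $\xi^*$ be the supremum of $\xi$ over all cores. By Dudley's inequality, it exceeds the grid maximum by $O_P(L^{-1/4})$.

**Step 7: the maximum of the field.** The fields on different cores are independent. The map $p\mapsto A_0^{1/2}p/2$ turns each into the field of (T4), on a convex set that has volume $V\le L^{m/10+\eta}$ and contains a ball of radius $cT$. Let $u^2\sim mL_2$. We claim that the probability of exceeding $u$ on this set is $\{1+o(1)\}V\psi(u)$, uniformly over the cores.

Approximate the set from inside and outside by unit lattice cubes, and apply Bonferroni's inequalities. For two touching cubes, (T4) applied to their union shows that the joint exceedance probability is $o\{\psi(u)\}$. For other pairs, apply the Borell–TIS inequality to the sum of the two field values. The joint probability is at most $e^{-0.6u^2}$, and at most $e^{-0.9u^2}$ if the distance exceeds three. Since $V\le e^{0.2u^2}$, the claim follows.

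Because $\det A^{1/2}=1/\omega_d$, Step 3 gives $\sum V\sim\frac12(r/2)^m|\mathbb S^m|=N_n|\mathbb S^m|$. Also $\max V\psi(u)\to0$ and $|\mathbb S^m|\psi(u)\sim\bar F_d(u^2)$. By independence,
$$\Pr(\xi^*\le u)\to e^{-x}\quad\text{whenever}\quad N_n\bar F_d(u^2)\to x\in(0,\infty).$$
In particular, $\xi^*/\sqrt{mL_2}\to1$ in probability. Every $\theta\in[1,L^2]$ is available in every regular direction, so (17) and (19) give
$$\sup_{\mathcal R_n}J_n=(\xi^*)^2/2+o_P(1).$$
This dominates the bounds in Step 1 and (14). By Step 5, $\Lambda_n=(\xi^*)^2+o_P(1)$, which proves the limit. The formula for $b_n$ follows from $\bar F_d(x)\sim(x/2)^{d/2-1}e^{-x/2}/\Gamma(d/2)$. □

### A.5 Proof of Proposition 2

**Construction.** Choose $N\asymp(r/L_2)^m$ of the grid points of Step 6, at mutual distances at least $L_2$. Put
$$u=(2\log N)^{1/2}=\sqrt{mL_2}+o(1),\qquad\theta=\sqrt{mL_2}+\beta+1/L.$$
For each chosen $p$, take the gate with $r\omega'=p$ and $\sqrt n\|q\|=\theta$. Let $f_p\in\mathcal F$ be the density supplied by Step 5 with $\Sigma=\Sigma_0$. It has $|Q|=O(\Delta)$, and $f_p\to f_0$ uniformly in $p$.

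**Distance from the null family.** The variational formula for relative entropy gives
$$\int f_p\log\frac{f_p}{f_0}\ge-\int qf_p-\log Pe^{-q}\ge\frac{\|q\|^2}2-C\Delta\|q\|.$$
Here we used $\int qf_p=Pq-\|q\|^2+O(\Delta\|q\|)$ and $\log Pe^{-q}\le-Pq+\|q\|^2/2$.

All $f_\Sigma$ belong to the exponential family generated from $f_0$ by the monomials of degrees one and two. The means of these monomials under $f_p$ and $f_0$ differ by $O(\Delta)$. In the natural parameter, the expected log-likelihood ratio under $f_p$ is therefore concave, with value zero and gradient $O(\Delta)$ at the origin. Its Hessian is uniformly negative definite nearby. Hence $\sup_\Sigma\int f_p\log(f_\Sigma/f_0)=O(\Delta^2)$. By (15), $2nK(f_p)\ge\theta^2-e^{-c\sqrt L}$, so any choice of $p$ for each $n$ satisfies (2).

**The average likelihood ratio.** Restricting $e_p$ to the ball of radius $L_2/3$ about $p$ changes it by $O(e^{-cL_2^2})$ in $L^2(dy)$, and these balls are disjoint. By (16)–(19), under $f_0$ there are thus independent standard normal variables $\xi_p$ such that
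$$\max_p|\mathcal L_n(f_p)-\theta\xi_p+\theta^2/2|=o_P(1).$$
We now use the truncated second moment method of Ingster (1997). With probability tending to one, all $\xi_p\le u$. The average of $e^{\theta\xi_p-\theta^2/2}\mathbf 1(\xi_p\le u)$ has mean $\Phi(u-\theta)\to\Phi(-\beta)$. Its variance is at most
$$e^{\theta^2-u^2/2}\,\Phi(u-2\theta)\le\frac{e^{-(\theta-u)^2}}{2\theta-u}\to0.$$
Consequently, $\bar R_n=N^{-1}\sum_pe^{\mathcal L_n(f_p)}$ converges in probability to $\Phi(-\beta)$. Since $\bar R_n\ge0$,
$$\max_pE_{f_p}(1-\varphi_n)\ge E_{f_0}\{(1-\varphi_n)\bar R_n\}\ge(1-\alpha)\Phi(-\beta)-o(1).$$
Take $f_n$ to be a maximiser. □

### A.6 Proof of Proposition 3

Let $x_n=mL_2+d\log L_2$. Since $x_n-b_n\to\infty$, Proposition 1 gives $E_{f_0}\varphi_n^*\to0$.

Now let $f_n$ satisfy (2). The Hüsler–Reiss family is a smoothly embedded submanifold of the exponential family used in Appendix A.5. By strict concavity and the implicit function theorem, its maximum likelihood estimator is a smooth function of the first two sample moments, near those of $f_0$. Evaluated at the moments of $f_n$, this function gives the minimiser $\Sigma_n$ in $K(f_n)$.

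By (T2), $\Sigma_n\to\Sigma_0$, and under $f_n$ the sample moments are within $O_P(n^{-1/2})$ of their means. A Taylor expansion about the estimator then gives
$$\Lambda_n/2\ge\sum_ih_n(Y_i)-O_P(1),\qquad h_n=\log(f_n/f_{\Sigma_n}).\tag{20}$$
Use $f_{\Sigma_n}$ in place of $f_0$ in the notation of Appendix A.1. Passing to subsequences, it suffices to treat two cases.

If $nH^2>L$, Markov's inequality gives
$$\Pr\nolimits_{f_n}\Big\{\sum_ih_n(Y_i)\le x_n\Big\}\le e^{x_n/2}(1-H^2/2)^n\to0.$$
By (20), the power tends to one.

If $nH^2\le L$, Lemma 2 gives $h_n\le n^{-1/3}$ on $\{|y|\le L^{2/3}\}$. Since $g_n(0)\asymp1$, log-concavity implies $g_n(y)\le\exp(-cL^{2/3}|y|)$ outside this ball. The exterior therefore contributes $o(n^{-2})$ to $\int f_n(1+|h_n|^3)$.

Put $\Xi(h)=he^h-e^h+1=\int_0^hze^z\,dz\ge0$, so that $P\,\Xi(h_n)=K(f_n)$. For $h\le n^{-1/3}$,
$$h^2e^h\le\{2+o(1)\}\,\Xi(h),\qquad|h|^3e^h\le C\,\Xi(h).$$
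Let $\theta_n^2=2nK(f_n)$, which tends to infinity. Under $f_n$, the sum in (20) has mean $\theta_n^2/2$ and variance at most $\{1+o(1)\}\theta_n^2$. The third absolute moments of its terms sum to $O(\theta_n^2)$. By Lyapunov's theorem, along a further subsequence,
$$\theta_n^{-1}\Big\{\sum_ih_n(Y_i)-\theta_n^2/2\Big\}\xrightarrow{d}N(0,v)\quad\text{for some }v\in[0,1].$$
Condition (2) gives $\liminf(\theta_n^2-x_n)/(2\theta_n)\ge\beta>0$. By (20), the limiting probability of accepting is at most $\Pr\{N(0,v)\le-\beta\}\le\Phi(-\beta)$. □
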